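\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Structure and Universality of the Set of Positive Definite Solutions of
$X+A^{*}X^{-1}A+B^{*}\overline{X}^{-1}B=I$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which sets occur as the set of positive definite solutions of
$X+A^{*}X^{-1}A+B^{*}\overline{X}^{-1}B=I$, when $A$ and $B$ range over all square matrices,
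of any order and possibly singular. The answer is the same for the two-term equation without
conjugation, and for the class of all equations $X+\Phi(X^{-1})=Q$ with $\Phi$ a positive linear
map. Up to analytic semialgebraic isomorphism, the nonempty solution sets are exactly the sets
that are defined by polynomial equations and strict inequalities and have an isolated point.
As ordered sets, the finite nonempty solution sets are exactly the join-semilattices in which
the elements above any given element form a distributive lattice. For every positive map, the
solutions above a given solution are described by invariant subspaces. For the two-term
equations, deciding whether a second solution exists is complete for the existential theory of
the reals. Finally, for the two-term equation without conjugation and with nonsingular
coefficients, every compact real algebraic set occurs as a union of connected components of
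the solution set.
\end{abstract}

\section{Introduction}

The equation $X+A^{*}X^{-1}A=Q$ is among the best understood nonlinear matrix equations
\cite{amt,err}. When it has a positive definite solution, it has a maximal and a minimal one.
All of its positive definite solutions correspond to factorizations of a rational matrix
function \cite{err}, much as the solutions of an algebraic Riccati equation correspond to
invariant subspaces \cite{willems,coppel,lr}. Zhou, Cai and Lam \cite{zcl} showed that the
conjugate equation $X+A^{*}\overline{X}^{-1}A=Q$ can be embedded in a standard equation of
twice the order. From this they obtained a maximal solution, its spectral characterization and,
for nonsingular $A$, a minimal solution. Chiang \cite{chiang} treated other involutions in place
of the conjugation.

Equations with two or more nonlinear terms have also been studied at length; see
\cite{lhz,dll,pbh} and the references given there. Work on them has two main directions. The
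first gives conditions for solvability, together with bounds on the solutions. The second gives
iterations and perturbation estimates, mostly for the maximal solution, and rests on
monotonicity as in \cite{er}. The same is true of Riccati equations perturbed by a positive
map \cite{dh}. As far as we know, no counterpart of the description of \emph{all} solutions has
been found for these equations.

This paper asks what the set of all solutions can be. The question suggests itself when the
standard term and the conjugate term of \cite{zcl} are put into one equation. Since
$Z\mapsto B^{*}\overline{Z}B$ is positive but in general not completely positive, the natural
setting is $X+\Phi(X^{-1})=Q$ with an arbitrary positive map $\Phi$. We first prove that every
nonempty solution set obeys three laws (Theorem \ref{th:structure}):
\begin{itemize}
\item the maximal solution is isolated;
\item any two solutions have a least upper bound among the solutions;
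\item the solutions above a given one form a homomorphic image of a lattice of invariant
subspaces, and this image is distributive if it is finite.
\end{itemize}
We then prove that, if singular coefficients are allowed, there is no further law for the
geometry of the solution set or for its order when it is finite. Two terms are enough for this.
The non-maximal solutions can form any set defined by polynomial equations and strict
inequalities (Theorem \ref{th:universal}). Every finite ordered set that the laws permit
occurs (Theorem \ref{th:order}). In particular, deciding whether there is a second solution is
as hard as deciding whether an arbitrary system of real polynomial equations is solvable.

Many papers assume that the coefficients are nonsingular. Under that assumption we give a
spectral criterion for uniqueness (Theorem \ref{th:unique}). We also show that every compact real
algebraic set still occurs as a union of components of the solution set of
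$X+A^{*}X^{-1}A+B^{*}X^{-1}B=I$ (Theorem \ref{th:nonsingular}).

Results of this type are known as universality theorems. The models are those of Mn\"{e}v
\cite{mnev} for point configurations and of Kapovich and Millson \cite{km} for linkages. We
borrow from \cite{aam,am} the idea of expressing polynomial equations by additions and inversions.
The difficulty here is that $Q-\Phi(X^{-1})$ is increasing in $X$, so that no subtraction is
available, and that the unknown is a full matrix which must be controlled with only two terms.

Section \ref{sec2} states the problem and collects preliminary facts. Section \ref{sec3} proves
the three laws and the uniqueness criterion. Section \ref{sec4} reduces equations with many terms
to equations with two. The possible solution sets are determined in Section \ref{sec5}, and
nonsingular coefficients are treated in Section \ref{sec6}. Section \ref{sec7} concludes the paper.

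\textbf{Notation}: We write $A^{*}$, $\overline{A}$, $\ran A$ and $\Vert A\Vert$ for the conjugate
transpose, the conjugate, the range and the $2$-norm of $A$, and $\rho$ for the spectral radius.
The real space of Hermitian matrices of order $n$ is $\HH_{n}$, and $X\geq Y$ ($X>Y$) means that
$X-Y$ is positive semidefinite (definite). For a subspace $M$ of $\CC^{n}$, $P_{M}$ is the
orthogonal projector onto $M$ and $\HH(M)=\{H\in\HH_{n}:\ran H\subseteq M\}$. The adjoint of a
linear map $L$ on $\HH_{n}$ with respect to the trace inner product is $L^{*}$.

\section{\label{sec2}Problem Formulation and Preliminary Results}

A real-linear map $\Phi$ on $\HH_{n}$ is \emph{positive} if $Z\geq0$ implies $\Phi(Z)\geq0$. For such
a map and $Q>0$ we consider
\begin{equation}
X+\Phi(X^{-1})=Q, \label{eq:G}
\end{equation}
and in particular the two-term equations
\begin{align}
X+A^{*}X^{-1}A+B^{*}\overline{X}^{-1}B&=I, \label{eq:M}\\
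X+A^{*}X^{-1}A+B^{*}X^{-1}B&=I. \label{eq:T}
\end{align}
A \emph{solution} always means a Hermitian positive definite solution. The set of solutions is
denoted by $\Sol$ and is ordered by $\geq$. As usual, a solution is called maximal (minimal) if it is
the greatest (least) element of $\Sol$.

A \emph{basic set} is a set of the form
\[
V=\{y\in\RR^{p}:f(y)=0,\ g_{1}(y)>0,\ldots,g_{k}(y)>0\},
\]
where $f,g_{1},\ldots,g_{k}$ are real polynomials and $k\geq0$. Several equations can be merged into
one by summing squares. Thus every real algebraic set is basic. So is $\Sol$: multiply
(\ref{eq:G}) by $\det X$ and express $X>0$ by leading principal minors. Two sets are
\emph{isomorphic} if there is a semialgebraic homeomorphism between them such that it and its
inverse extend real analytically near each point.

The map $F(X)=Q-\Phi(X^{-1})$ is increasing and concave on positive definite matrices. Its
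derivative at $X$ is the positive map
\[
L_{X}(H)=\Phi(X^{-1}HX^{-1}).
\]
A subspace $M$ is \emph{invariant} under a positive map $L$ if $L(P_{M})\in\HH(M)$. We shall often
use the fact that $-K\leq H\leq K$ implies $\ran H\subseteq\ran K$. It shows that $M$ is invariant if
and only if $L(\HH(M))\subseteq\HH(M)$, and that $P_{M}$ may be replaced in the definition by any
positive semidefinite matrix with range $M$. Hence sums and intersections of invariant subspaces
are invariant. We write $\rho_{M}(L)$ for the spectral radius of $L$ on $\HH(M)$, and put
$\rho_{\{0\}}(L)=0$.

Let $X\in\Sol$. The congruence $Y\mapsto X^{-1/2}YX^{-1/2}$ preserves the order and turns
(\ref{eq:G}) into an equation of the same type. It carries $X$ to $I$ and $L_{X}$ to a similar
positive map $L$. We call this \emph{normalizing at $X$}. After normalization, $I+D>0$ is a solution if
and only if
\begin{equation}
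D=L(\phi(D)),\qquad \phi(D)=D(I+D)^{-1}. \label{eq:D}
\end{equation}
The first lemma is the familiar monotone iteration (compare \cite{err,er}).

\begin{lemma}
\label{lm:iter}The following statements hold for equation (\ref{eq:G}).
\begin{enumerate}
\item If $0<Y\leq F(Y)$, then the iterates $F^{k}(Y)$ increase to the least solution that is $\geq Y$.
\item If $X\in\Sol$ and $M$ is invariant under $L_{X}$, then $\Sol\cap(X+\HH(M))$ has a greatest
element $X_{M}$. In particular, $X_{+}=X_{\CC^{n}}$ is the maximal solution.
\end{enumerate}
\end{lemma}

\begin{proof}
In Item 1 the iterates increase, and they are bounded by $Q$ and by every solution above $Y$. For
Item 2, normalize at $X$ and put $D_{0}=L(P_{M})$ and $D_{k+1}=L(\phi(D_{k}))$. Every $D\in\HH(M)$
with $D>-I$ satisfies $\phi(D)\leq P_{M}$. By induction, the $D_{k}$ lie in $\HH(M)$, decrease, and
dominate every solution of (\ref{eq:D}) in $\HH(M)$, including $0$. Their limit is the greatest such
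solution.
\end{proof}

\begin{lemma}
\label{lm:rho}In Item 2 of Lemma \ref{lm:iter}, $X_{M}=X$ if and only if $\rho_{M}(L_{X})\leq1$.
\end{lemma}

\begin{proof}
Normalize at $X$. For each $D\geq0$ there is $\theta\in(0,1)$ with $\phi(D)\leq\theta D$. So every
solution $D\geq0$ of (\ref{eq:D}) satisfies
\begin{equation}
D\leq\theta^{k}L^{k}(D),\qquad k\geq1. \label{eq:grow}
\end{equation}
If $\rho_{M}(L)\leq1$, this forces $X_{M}-I=0$. If $\rho=\rho_{M}(L)>1$, Lemma \ref{lm:perron} in
Appendix A gives a nonzero $R\geq0$ in $\HH(M)$ with $L(R)=\rho R$. Since
$\phi(tR)\geq tR/(1+t\Vert R\Vert)$, we have $tR\leq L(\phi(tR))$ for small $t>0$. The iterates of
$I+tR$ stay in $I+\HH(M)$ and increase to a solution different from $I$.
\end{proof}

The last lemma of this section rewrites polynomial conditions in terms of reciprocals. It is
a variant of the encodings in \cite{aam,am}, and is proved in Appendix B.

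\begin{lemma}
\label{lm:inv}For every basic set $V$ there are affine functions
$\psi_{1},\ldots,\psi_{m},\gamma_{1},\ldots,\gamma_{k}$ on some $\RR^{m}$ and a number $c\geq3$ with the
following properties. Every positive vector $z$ such that
\begin{equation}
1/z_{i}=\psi_{i}(z),\qquad i=1,\ldots,m, \label{eq:psi}
\end{equation}
satisfies $\sum_{i}z_{i}\leq c-3$. Those which also satisfy $\gamma_{j}(z)>0$ for all $j$ form a set
isomorphic to $V$. If $V$ is given by polynomials of bounded degree with rational coefficients, then
these data can be taken rational and computed in polynomial time.
\end{lemma}

\section{\label{sec3}Structure of the Set of Positive Definite Solutions}

In this section $\Phi$ is an arbitrary positive map. For $X\in\Sol$ we put
$\Sol_{X}=\{Y\in\Sol:Y\geq X\}$.

\begin{theorem}
\label{th:structure}Assume that equation (\ref{eq:G}) has a solution.
\begin{enumerate}
\item The maximal solution $X_{+}$ is the only solution with $\rho(L_{X})\leq1$, and it is an isolated
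point of $\Sol$.
\item Any two solutions have a least upper bound in $\Sol$.
\item For every $X\in\Sol$, the set $\Sol_{X}$ is a modular lattice, and $M\mapsto X_{M}$ is a lattice
homomorphism from the invariant subspaces of $L_{X}$ onto $\Sol_{X}$. The solution $X_{M}$ is
determined within $\Sol_{X}$ by the subspace
\begin{equation}
\ker(X_{M}-X)=\Big\{v\in\CC^{n}:\limsup_{k\rightarrow\infty}
\big(v^{*}L_{X}^{k}(P_{M})v\big)^{1/k}\leq1\Big\}. \label{eq:ker}
\end{equation}
\item If $\Sol_{X}$ is finite, then it is a distributive lattice.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Proof of Item 1:} The first assertion is Lemma \ref{lm:rho} with $M=\CC^{n}$. Normalize at
$X_{+}$, and let $I-D$ be another solution. Then $0\leq D<I$, $D\neq0$, and
\begin{equation}
D=L\big(D(I-D)^{-1}\big). \label{eq:below}
\end{equation}
For some $\delta>0$ we have $(1+\delta)D\leq D(I-D)^{-1}\leq(1-\Vert D\Vert)^{-1}D$. Hence
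\[
(1-\Vert D\Vert)D\leq L(D)\leq(1+\delta)^{-1}D.
\]
So $\ran D$ is invariant. By Lemma \ref{lm:perron}, $L$ has a positive semidefinite eigenvector whose
eigenvalue lies in $[1-\Vert D\Vert,1)$. As $L$ has finitely many eigenvalues, $\Vert D\Vert$ is bounded
away from zero.

\textit{Proof of Item 2:} Let $X_{1},X_{2}\in\Sol$ and $Y=(X_{1}+X_{2})/2$. Concavity gives $Y\leq F(Y)$,
so there is a least solution $U\geq Y$. Every common upper bound of $X_{1}$ and $X_{2}$ in $\Sol$ is
$\geq U$. It remains to show that $X_{i}\leq U$.

Normalize at $U$ and put
\[
E_{i}=X_{i}-I,\qquad G=-(E_{1}+E_{2})\geq0,\qquad
R_{i}=E_{i}-\phi(E_{i})=E_{i}^{2}(I+E_{i})^{-1}\geq0.
\]
Adding the equations (\ref{eq:D}) for $E_{1}$ and $E_{2}$ gives
\[
G=L(G)+L(R_{1})+L(R_{2}).
\]
Thus $M=\ran G$ is invariant, $\rho_{M}(L)\leq1$, and $L(R_{i})\in\HH(M)$. The matrices $\phi(E_{i})$ and
$R_{i}$ have the same range, so $\pm\phi(E_{i})\leq\kappa R_{i}$ for some $\kappa$. Therefore
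$E_{i}=L(\phi(E_{i}))\in\HH(M)$. By Lemma \ref{lm:rho}, $X_{i}\leq U_{M}=U$.

\textit{Proof of Item 3:} Normalize at $X$ and write $D_{M}=X_{M}-I$. This is harmless in
(\ref{eq:ker}), since the growth rate does not change when $P_{M}$ is replaced by a positive
semidefinite matrix with the same range. We first show that, for solutions $D,D'\geq0$ of (\ref{eq:D}),
\begin{equation}
D\leq D'\quad\Longleftrightarrow\quad\ran D\subseteq\ran D'. \label{eq:ran}
\end{equation}
Only the implication to the left needs proof, and we use the scaling argument for concave operators
from \cite{kras}. Let $t$ be the largest number in $(0,1]$ with $tD\leq D'$. If $t<1$, then
$\phi(tD)\geq t'\phi(D)$ for some $t'>t$. This gives $D'\geq L(\phi(tD))\geq t'D$, a contradiction.

If $D\geq0$ solves (\ref{eq:D}), then $M=\ran D=\ran\phi(D)$ is invariant. We have $D\leq D_{M}$ by
definition and $D_{M}\leq D$ by (\ref{eq:ran}). Hence $M\mapsto X_{M}$ is onto $\Sol_{X}$. By
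(\ref{eq:ran}), $D_{M}$ is determined by its kernel.

Next we prove (\ref{eq:ker}). If $v$ belongs to the right-hand side, then $v^{*}D_{M}v=0$ by
(\ref{eq:grow}). For the converse let $K=\ker D_{M}$ and $Y=I+D_{M}$. Since $K^{\perp}$ is invariant
under $L$, we have $\tr(L^{*}(P_{K})P_{K^{\perp}})=0$, so $K$ is invariant under $L^{*}$. Moreover,
$L_{Y}^{*}(H)=Y^{-1}L^{*}(H)Y^{-1}$ and $Y$ is the identity on $K$. So $L_{Y}^{*}$ and $L^{*}$ agree on
$\HH(K)$, and
\[
v^{*}L^{k}(P_{M})v=v^{*}L_{Y}^{k}(P_{M})v,\qquad v\in K,\ k\geq0.
\]
The subspace $M$ is invariant under $L_{Y}$ because $Y^{-1}M=M$, and $Y$ is the greatest solution in
$Y+\HH(M)$. Lemma \ref{lm:rho} gives $\rho_{M}(L_{Y})\leq1$, and (\ref{eq:ker}) follows.

Let $M$ and $N$ be invariant. A solution $D\geq0$ below $D_{M}$ and $D_{N}$ lies in $\HH(M\cap N)$, so
$D_{M\cap N}$ is their greatest lower bound among such solutions. Since $P_{M}+P_{N}$ has range $M+N$,
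formula (\ref{eq:ker}) gives $\ker D_{M+N}=\ker D_{M}\cap\ker D_{N}$. By (\ref{eq:ran}), $D_{M+N}$ is
their least upper bound. Thus $\Sol_{X}$ is a homomorphic image of a lattice of subspaces, and is
therefore modular.

\textit{Proof of Item 4:} Suppose that $\Sol_{X}$ is not distributive. By Lemma \ref{lm:lattice} in
Appendix A, it contains a triple whose two medians differ. Choose invariant subspaces that are
mapped to this triple, and apply the same lemma to them. We obtain invariant subspaces
$M_{0},M_{1},M_{\infty}$ with a common pairwise intersection $N$ and a common pairwise sum $N'$, such
that $X_{N}\neq X_{N'}$.

In $N'/N$, the subspace $M_{1}/N$ is the graph of an isomorphism from $M_{0}/N$ to $M_{\infty}/N$. So
there are matrices $W_{0},W_{1}$, whose columns together form a basis of $N'$ modulo $N$, with
\[
M_{0}=N+\ran W_{0},\qquad M_{1}=N+\ran(W_{0}+W_{1}),\qquad M_{\infty}=N+\ran W_{1}.
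\]
Choose $U_{0},U_{1}$ with $U_{i}^{*}N=0$ and $U_{i}^{*}W_{j}=\delta_{ij}I$. For real $t$ put
$W(t)=W_{0}+tW_{1}$, $U(t)=U_{1}-tU_{0}$ and
\[
M_{t}=N+\ran W(t)=N'\cap\ker U(t)^{*},\qquad
p(t)=\tr\big(U(t)^{*}L_{X}(W(t)W(t)^{*})U(t)\big)\geq0.
\]
Since $N$ and $N'$ are invariant, $M_{t}$ is invariant if and only if $p(t)=0$. The coefficient of
$t^{4}$ in $p$ vanishes because $M_{\infty}$ is invariant. So $p$ has degree at most three. Being
nonnegative, it has double zeros at $0$ and $1$. Hence $p=0$ and every $M_{t}$ is invariant.

For $s\neq t$, the meet of $X_{M_{s}}$ and $X_{M_{t}}$ is $X_{N}$ and their join is $X_{N'}$. So these
solutions are distinct, and $\Sol_{X}$ is infinite.
\end{proof}

\begin{remark}
For $\Phi(Z)=A^{*}\overline{Z}A$ and $C=\overline{X}^{-1}A$ we have
$L_{X}^{2}(H)=(\overline{C}C)^{*}H(\overline{C}C)$, so $\rho(L_{X})=\rho(\overline{C}C)$. In this case the
first assertion of Item 1 is the characterization of $X_{+}$ in Theorem 2 of \cite{zcl}.
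\end{remark}

\begin{example}
The lattice of common invariant subspaces of any two matrices $C_{1},C_{2}$ occurs in Item 3. Put
$A=C_{1}^{*}+(\Vert C_{1}\Vert+2)I$, $B=C_{2}^{*}$, $\Phi(Z)=A^{*}ZA+B^{*}ZB$ and $Q=I+\Phi(I)$. Then $I$
is a solution, and the invariant subspaces of $L_{I}$ are those common to $C_{1}$ and $C_{2}$. For each
of them $L_{I}(P_{M})\geq4P_{M}$. So the subspace (\ref{eq:ker}) is $M^{\perp}$, and the homomorphism is
bijective.
\end{example}

The hypothesis of the next theorem holds for (\ref{eq:M}) and (\ref{eq:T}) whenever $A$ or $B$ is
nonsingular.

\begin{theorem}
\label{th:unique}Assume that (\ref{eq:G}) has a solution and that $\Phi(Z)\neq0$ for every nonzero
$Z\geq0$. Then the solution is unique if and only if $L_{X_{+}}$ has no positive semidefinite
eigenvector with eigenvalue less than $1$.
\end{theorem}

\begin{proof}
We saw in the proof of Item 1 above that a second solution yields such an eigenvector. Conversely,
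normalize at $X_{+}$ and suppose that there is such an eigenvector. Its range $M$ is invariant and
$\rho_{M}(L)<1$. After restricting to $\HH(M)$ we may assume that $\rho(L)<1$.

Put $W=\sum_{k\geq0}(L^{*})^{k}(I)>0$. Then $L^{*}(W)=W-I$, and $L^{*}(W)>0$ by the hypothesis. Let
$\Omega=\{R\geq0:\tr(WR)=1\}$. For $R\in\Omega$, the function
\[
s\mapsto\tr\big(L^{*}(W)R(I-sR)^{-1}\big),\qquad0\leq s<1/\Vert R\Vert,
\]
has positive derivative and runs from $1-\tr R$ to $\infty$. So it equals $1$ at a unique point
$s(R)>0$, which depends continuously on $R$. The map $R\mapsto L(R(I-s(R)R)^{-1})$ sends $\Omega$ into
itself, and has a fixed point $R$ by Brouwer's theorem. Then $D=s(R)R$ is a nonzero solution of
(\ref{eq:below}) with $D<I$.
\end{proof}

\section{\label{sec4}Reduction to Equations with Two Terms}

The embedding in \cite{zcl} sends the solutions of one equation into the solution set of a larger
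one, which may have further solutions. For our purpose we need an embedding that creates no new
solutions.

\begin{theorem}
\label{th:two}Let $\Phi(Z)=\sum_{i=1}^{m}(C_{i}^{*}ZC_{i}+D_{i}^{*}\overline{Z}D_{i})$ and $Q>0$. Then
there are matrices $A,B$ and an isomorphism between the solution sets of (\ref{eq:G}) and
(\ref{eq:M}) that preserves the order in both directions. If all $D_{i}$ vanish, the same $A,B$ also
serve for (\ref{eq:T}). For real data $A$ and $B$ are real. For rational data they can be taken
rational and computed in polynomial time.
\end{theorem}

\begin{proof}
We describe the block matrices $A$ and $B$ by a directed graph. An $a$-edge from $u$ to $v$ with weight
$C$ means that the block $A_{uv}$ equals $C$, and $b$-edges describe $B$ in the same way. All other
blocks are zero.

Let $d$ be the least integer with $2^{d-1}\geq m$, and let $h=2d+1$. The \emph{leaves} are the words
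$wba^{d}$ with $w\in\{a,b\}^{d}$. The nodes are all prefixes of leaves, including the empty word $o$,
which we call the root. Whenever $ua$ or $ub$ is a node, we join $u$ to it by an edge with that letter
and with weight $I_{n}$. We also join each leaf to the root by an $a$-edge. Half of the leaves contain an
even number of letters $b$, and $m$ of their edges receive the weights $C_{i}$. Likewise, $m$ edges from
the other half receive the weights $D_{i}$. The remaining edges to the root have weight zero. For the
moment we replace the right-hand side $I$ by the block diagonal matrix $\widehat{Q}$ with
\[
\widehat{Q}_{oo}=\frac{Q+h(I+\Phi(I))}{h+1},\qquad\widehat{Q}_{vv}=2I\quad(v\neq o).
\]

We claim that every solution $X$ is block diagonal. For $u\neq v$, the equation expresses $X_{uv}$ as a
real-linear function of the blocks $(X^{-1})_{u'v'}$ for which $u'\rightarrow u$ and $v'\rightarrow v$
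are edges with the same letter.

Define the \emph{age} of a word containing $b$ to be the number of letters after its last $b$, and give
the word $a^{j}$, $0\leq j\leq d$, the age $d+1+j$. Every $a$-edge raises the age by one. Nodes of age $0$
are entered only by $b$-edges, and all other nodes only by $a$-edges. The root is the only node of age
$d+1$.

We show by induction on $k$ that $X_{uv}=0$ when $u$ has age $k$ and $v$ does not. Note that this
statement passes from $X$ to $X^{-1}$. If exactly one of $u,v$ has age $0$, they are entered by different
letters and $X_{uv}=0$. This covers $k=0$. In the remaining case both are entered by $a$-edges, $u'$ has
age $k-1$, and $v'$ does not, so the induction hypothesis applies.

Taking $k=d+1$, we see that the block row of the root vanishes off the diagonal, in $X$ and hence in
$X^{-1}$. Suppose that the same holds for a node $u'$ which is not a leaf, and let $u$ be $u'a$ or $u'b$.
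The only edge entering $u$ comes from $u'$, and no other edge leaves $u'$ with that letter. So
$X_{uv}=0$ for all $v\neq u$. The claim follows by induction on the length of the word.

Conversely, a block diagonal $X$ satisfies all off-diagonal equations, since at most one edge with each
letter leaves a node. It remains to solve the diagonal equations. Write $X_{oo}=(T+hI)/(h+1)$ and
\[
f_{k}(t)=\frac{(k+1)t+h-k}{kt+h+1-k},\qquad0\leq k\leq h.
\]
These functions satisfy
\[
f_{k+1}=2-\frac{1}{f_{k}},\qquad f_{0}(t)f_{1}(t)\cdots f_{h}(t)=t,\qquad
\frac{1}{f_{h}(t)}=\frac{t^{-1}+h}{h+1}.
\]
So the equations at the nodes $v\neq o$ say that $X_{vv}=f_{k}(T)$, where $k$ is the length of $v$. In
(\ref{eq:M}), $T$ is to be replaced here by $\overline{T}$ when $v$ contains an odd number of letters
$b$. All these blocks are positive definite if and only if $T>0$. The equation at the root then becomes
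$T+\Phi(T^{-1})=Q$. The correspondence between $T$ and $X$ is rational in both directions. It preserves
the order in both directions, because conjugation and $Y\mapsto2I-Y^{-1}$ are increasing.

Finally we restore the right-hand side $I$. Take an integer $\lambda>\Vert\widehat{Q}\Vert$ and a
possibly rectangular matrix $G$ with $G^{*}G=I-\widehat{Q}/\lambda$. Replace $A$ and $B$ by
\[
\begin{bmatrix}A/\lambda&0\\G&0\end{bmatrix},\qquad
\begin{bmatrix}B/\lambda&0\\0&0\end{bmatrix}.
\]
The solutions with right-hand side $I$ are exactly the matrices $\diag(X/\lambda,I)$. For rational data,
a rational $G$ is found from an $LDL^{\mathrm{T}}$ factorization. Indeed, each pivot $p/q=pq/q^{2}$ is a
sum of polynomially many rational squares, by the binary expansion of $pq$.
\end{proof}

We shall apply the theorem to systems of scalar equations
\begin{equation}
x_{i}+\sum_{j}\frac{s_{ij}}{x_{j}}=q_{i},\qquad s_{ij}\geq0,\quad q_{i}>0. \label{eq:vec}
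\end{equation}

\begin{corollary}
\label{co:vec}For every system (\ref{eq:vec}) there are real $A,B$ such that the solution sets of
(\ref{eq:M}) and (\ref{eq:T}) are isomorphic to the set of positive solutions of (\ref{eq:vec}), with
$\geq$ corresponding to the componentwise order. For rational data, rational $A,B$ can be computed in
polynomial time.
\end{corollary}

\begin{proof}
Take $Q=\diag(q_{i})$ and $\Phi(Z)=\sum_{i,j}s_{ij}E_{ji}^{*}ZE_{ji}$, where the $E_{ji}$ are the matrix
units. All solutions of (\ref{eq:G}) are then diagonal, and (\ref{eq:G}) reduces to (\ref{eq:vec}). Write
each $s_{ij}$ as a sum of squares, as above in the rational case, and apply Theorem \ref{th:two}.
\end{proof}

\section{\label{sec5}Necessary and Sufficient Conditions for Being a Solution Set}

We now come to the main result. The coefficients in (\ref{eq:psi}) have both signs, whereas those in
(\ref{eq:vec}) have only one. We correct the signs by adding a large multiple of a single quantity
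$\tau$ to all equations. Three further equations force $\tau=0$ at every solution except the maximal
one.

\begin{theorem}
\label{th:universal}Let $V$ be a basic set, possibly empty. Then there are real matrices $A,B$ for which
each of the equations (\ref{eq:M}) and (\ref{eq:T}) has a solution, $\Sol\setminus\{X_{+}\}$ is
isomorphic to $V$, and distinct elements of $\Sol\setminus\{X_{+}\}$ are incomparable. If $V$ is given by
polynomials of bounded degree with rational coefficients, rational $A,B$ can be computed in
polynomial time.
\end{theorem}

\begin{proof}
Take $\psi_{i}$, $\gamma_{j}$ and $c$ from Lemma \ref{lm:inv}. We use positive unknowns
$x_{1},\ldots,x_{m}$, $u_{1},u_{2}$ and $w_{0},\ldots,w_{k}$. Put
\[
z_{i}=\frac{1}{x_{i}},\qquad\tau=c-\sum_{i=1}^{m}z_{i}-\frac{1}{u_{1}}-\frac{1}{u_{2}}.
\]
For a large number $K$, consider the system
\begin{align}
x_{i}&=\psi_{i}(z)+K\tau\quad(1\leq i\leq m), \label{eq:s1}\\
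u_{1}&=\frac{1}{u_{2}}+K\tau,\qquad u_{2}=\frac{1}{u_{1}}+K\tau, \label{eq:s2}\\
w_{0}&=\frac{1}{u_{1}}-\frac{1}{u_{2}}+\tau-1,\qquad
w_{j}=\gamma_{j}(z)+K\tau\quad(1\leq j\leq k). \label{eq:s3}
\end{align}
Each right-hand side is a positive constant minus a nonnegative combination of reciprocals of the
unknowns. So the system has the form (\ref{eq:vec}). From (\ref{eq:s2}) we get
$u_{1}u_{2}=1+K\tau u_{2}=1+K\tau u_{1}$, that is,
\begin{equation}
\tau(u_{1}-u_{2})=0. \label{eq:split}
\end{equation}

\textit{Solutions with $\tau=0$.} Here (\ref{eq:s1}) is the system (\ref{eq:psi}), and $w_{j}>0$ means
$\gamma_{j}(z)>0$ for $j\geq1$. So $z$ represents a point of $V$. Given such a $z$, the equations
(\ref{eq:s2}) and $\tau=0$ say that
\[
u_{1}u_{2}=1,\qquad\frac{1}{u_{1}}+\frac{1}{u_{2}}=\mu,\qquad\text{where }\mu=c-\sum_{i}z_{i}\geq3.
\]
Hence $1/u_{1}-1/u_{2}=\pm\sqrt{\mu^{2}-4}$, and $w_{0}>0$ holds exactly for the plus sign. Thus each
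point of $V$ gives exactly one solution, and these solutions form a set isomorphic to $V$. In all of
them the reciprocals of $x_{1},\ldots,x_{m},u_{1},u_{2}$ have the sum $c$. Two comparable ones therefore
have the same $x$ and $u$, and so coincide.

\textit{Solutions with $\tau\neq0$.} By (\ref{eq:split}) we have $u_{1}=u_{2}$, and then $w_{0}>0$ gives
$\tau>1$. In particular $0<z_{i}<c$, so that $\psi_{i}(z)$ is bounded independently of $K$. For large $K$
it follows that $(x,u)$ lies in $\Omega=[K/2,\infty)^{m+2}$.

On $\Omega$ we have $\tau\geq c-2(m+2)/K\geq2$. The right-hand sides of (\ref{eq:s1}) and (\ref{eq:s2})
therefore map $\Omega$ into itself. Their partial derivatives on $\Omega$ are at most $8/K$ in modulus,
provided that $K$ exceeds $1$ and the moduli of all coefficients of the $\psi_{i}$. So for large $K$ they
define a contraction, which has exactly one fixed point. At this point $\tau\geq2$ and, by
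(\ref{eq:split}), $u_{1}=u_{2}$. Hence all the $w_{j}$ are positive. There is thus exactly one solution
with $\tau\neq0$. It is the maximal one, since $\tau$ is an increasing function of the unknowns.

In the rational case all requirements on $K$ are met by an integer with polynomially many digits.
Corollary \ref{co:vec} completes the proof.
\end{proof}

\begin{corollary}
\label{co:class}For a nonempty subset $V$ of a real Euclidean space, the following statements are
equivalent.
\begin{enumerate}
\item $V$ is isomorphic to the solution set of (\ref{eq:G}) for some $n$, $\Phi$ and $Q$.
\item $V$ is isomorphic to the solution set of (\ref{eq:M}) for some $A,B$.
\item $V$ is isomorphic to the solution set of (\ref{eq:T}) for some $A,B$.
\item $V$ is isomorphic to a basic set and has an isolated point.
\end{enumerate}
\end{corollary}

\begin{proof}
Items 2 and 3 each imply Item 1, and Item 1 implies Item 4 by Theorem \ref{th:structure}. Let $V$ be
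basic with an isolated point $y_{0}$. Adding the inequality $\Vert y-y_{0}\Vert^{2}>0$ shows that
$V\setminus\{y_{0}\}$ is basic. Apply Theorem \ref{th:universal} to this set and send $y_{0}$ to the
isolated point $X_{+}$.
\end{proof}

Recall that $\exists\RR$ is the class of problems that reduce in polynomial time to the solvability of a
system of real polynomial equations with integer coefficients. It contains NP, and $\forall\RR$ is the
class of the complementary problems. Deciding whether an integer polynomial of degree at most four has
a real zero is $\exists\RR$-complete \cite{ss}.

\begin{corollary}
\label{co:hard}For each of the equations (\ref{eq:M}) and (\ref{eq:T}), with rational and possibly
singular $A,B$, it is $\exists\RR$-complete to decide whether there is more than one solution. It is
$\forall\RR$-hard to decide whether there is a minimal solution. Both statements remain true when the
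equation is known to be solvable.
\end{corollary}

\begin{proof}
The existence of two distinct solutions is an existential sentence of polynomial size, if their inverses
are included among the unknowns. Given a polynomial $f$ of degree at most four, apply Theorem
\ref{th:universal} to
\[
V=\{(y,t):f(y)^{2}+(t^{2}-1)^{2}=0\}.
\]
If $f$ has no real zero, then $X_{+}$ is the only solution, and it is minimal. Otherwise there are at
least two non-maximal solutions. As the non-maximal solutions are pairwise incomparable, there is
then no minimal solution.
\end{proof}

We next show that Items 2 and 4 of Theorem \ref{th:structure} are the only restrictions on the order of
a finite solution set.

\begin{theorem}
\label{th:order}A finite nonempty partially ordered set $P$ is order isomorphic to the solution set of
some equation (\ref{eq:G}) if and only if any two elements of $P$ have a least upper bound and
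$\{q\in P:q\geq p\}$ is a distributive lattice for every $p\in P$. In that case the equation can be
taken in either of the forms (\ref{eq:M}) and (\ref{eq:T}), with real $A,B$.
\end{theorem}

\begin{proof}
``$\Longrightarrow$'' This is contained in Theorem \ref{th:structure}.

``$\Longleftarrow$'' If $P$ has one element, take $A=B=0$. Otherwise let $J$ be the set of elements of
$P$ with exactly one upper cover, and put $J(p)=\{j\in J:j\geq p\}$. By Item 2 of Lemma
\ref{lm:lattice}, $q\mapsto J(q)$ is an order-reversing bijection from $\{q:q\geq p\}$ onto the up-sets
of $J$ contained in $J(p)$. If $J(q)\subseteq J(p)$, then $J(p\vee q)=J(p)\cap J(q)=J(q)$, so that
$p\vee q=q$. Hence
\[
q\geq p\quad\Longleftrightarrow\quad J(q)\subseteq J(p).
\]
Moreover, the family $\mathcal{F}=\{J(p):p\in P\}$ contains every up-set of $J$ that is contained in one
of its members.

For small $\epsilon>0$ consider the system
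\[
x_{j}+z_{j}+\epsilon\sum_{i\in J,\ i>j}z_{i}=\frac{5}{2},\qquad z_{j}=\frac{1}{x_{j}},\qquad j\in J.
\]
It can be solved from the top of $J$ downwards. At each step there are two choices for $z_{j}$, one
near $2$ and one near $1/2$. So the system has exactly one solution $z^{T}$ for each $T\subseteq J$, where
$T$ is the set of indices for which the root near $2$ is chosen.

Let $m_{j}$ be the number of $i\in J$ with $i>j$, and let $r_{j}$ be the number of those that are not in
$T$. The derivative of $z+1/z$ at $2$ is $3/4$, so
\[
z_{j}^{T}=2-\tfrac{8}{3}m_{j}\epsilon+2r_{j}\epsilon+O(\epsilon^{2}),\qquad j\in T.
\]
We now impose the inequalities
\[
z_{j}<2-\tfrac{8}{3}m_{j}\epsilon+\epsilon\quad(j\in J),\qquad
\sum_{j\in R}z_{j}<2|R|-1\quad(R\text{ an up-set of }J,\ R\notin\mathcal{F}).
\]
Each of them becomes an equation of the form (\ref{eq:vec}) when a positive slack unknown is added to
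its left-hand side. The first group holds if and only if $T$ is an up-set. The inequality for $R$ holds
if and only if $R\not\subseteq T$. So the solutions that remain are the $z^{T}$ with $T\in\mathcal{F}$.

Let $T\subseteq T'$ be up-sets. The equations with $j\in T$ involve only indices in $T$, so
$z_{j}^{T}=z_{j}^{T'}$ for these $j$. For $j\in T'\setminus T$ clearly $z_{j}^{T}<z_{j}^{T'}$. For
$j\notin T'$ we get $z_{j}^{T}\leq z_{j}^{T'}$ by downward induction, since the smaller root increases
with $\sum_{i>j}z_{i}$. Hence all the $x_{j}$ and all slack unknowns are at least as large for $T$ as for
$T'$. Conversely, $z^{T}\leq z^{T'}$ implies $T\subseteq T'$. So the solution set is order isomorphic to
$P$, and Corollary \ref{co:vec} applies.
\end{proof}

\section{\label{sec6}Equations with Nonsingular Coefficients}

The matrices $A$ and $B$ constructed so far are singular. For equation (\ref{eq:T}) they can be made
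nonsingular, if further components of the solution set are tolerated. To this end we add edges whose
contribution is constant on the solutions of interest.

\begin{theorem}
\label{th:nonsingular}For every compact real algebraic set $V$ there are real nonsingular matrices $A,B$
such that $V$ is isomorphic to an open and closed subset of the solution set of (\ref{eq:T}).
\end{theorem}

\begin{proof}
Take the system from the proof of Theorem \ref{th:universal}, and form its graph as in the proof of
Theorem \ref{th:two}, with right-hand side $\widehat{Q}$. The non-maximal solutions form a compact set
$\mathcal{V}$ isomorphic to $V$. We call the nodes of this graph \emph{old}. A \emph{start} is the root
or a word of length at most $d$ that ends in $b$. There are $2^{d}$ starts, so we can fix a bijection
$\ell\mapsto s(\ell)$ from the leaves to the starts.

For each leaf $\ell$ we add three nodes with diagonal blocks $E,Y,U$ of orders $n,2n,n$. We denote the
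nodes by the same letters. With $\Sigma=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$, the new
edges are as follows.
\[
\begin{array}{l|cccccc}
\text{edge}&\ell\rightarrow E&E\rightarrow Y&Y\rightarrow Y&E\rightarrow U&Y\rightarrow U&U\rightarrow s(\ell)\\
\hline
\text{letter}&b&a&a&b&b&b\\
\text{weight}&\epsilon I&[\,I\ \ 0\,]&\Sigma&I&\sqrt{2}\,[\,0\ \ I\,]^{\mathrm{T}}&\epsilon I
\end{array}
\]
We add $\epsilon^{2}I$ to the right-hand side at each start. At the new nodes we choose the right-hand
sides so that, for block diagonal unknowns, the new equations are
\begin{align}
E+\epsilon^{2}X_{\ell\ell}^{-1}&=I,\nonumber\\
Y+\Sigma Y^{-1}\Sigma+\diag(E^{-1},0)&=\diag(5I,4I), \label{eq:Y}\\
U+E^{-1}+2(Y^{-1})_{22}&=6I.\nonumber
\end{align}
It is still true that at most one edge with each letter leaves a node. So block diagonal matrices
satisfy all off-diagonal equations.

\textit{The solutions in $\mathcal{V}$ extend.} For small $\epsilon$ put $G=(5I-E^{-1})/2$,
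$R=(2G-I)^{1/2}$ and
\[
Y=\begin{bmatrix}G&R\\R&2I\end{bmatrix},\qquad\text{so that}\qquad
Y^{-1}=\begin{bmatrix}2I&-R\\-R&G\end{bmatrix}.
\]
This solves (\ref{eq:Y}), and the last equation gives $U=I$. The new term $\epsilon^{2}U^{-1}$ at
$s(\ell)$ then cancels against $\epsilon^{2}I$, so the old equations are unchanged. We obtain a compact set
$\mathcal{V}_{\epsilon}$ of solutions, isomorphic to $V$ and varying continuously with $\epsilon$.

At $\epsilon=0$ the matrix $C=Y^{-1}\Sigma$ has the eigenvalues $\pm2-\sqrt{3}$. No product of two of
them equals $1$, so
\begin{equation}
H=C^{*}HC\quad\Longrightarrow\quad H=0. \label{eq:stein}
\end{equation}

\textit{The set $\mathcal{V}_{\epsilon}$ is open in the solution set.} Let $X\in\mathcal{V}_{0}$. Suppose
that a Hermitian $H$ has zero diagonal blocks and that $H_{uv}=L_{X}(H)_{uv}$ for all $u\neq v$. We show
that $H=0$. As $X$ is block diagonal, $H_{uv}$ is a linear function of the blocks $H_{u'v'}$ for which
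$u'\rightarrow u$ and $v'\rightarrow v$ are edges with the same letter. The edges of weight $\epsilon I$
are absent here.
\begin{itemize}
\item The blocks between old nodes vanish, by the two inductions in the proof of Theorem \ref{th:two}.
\item No edge enters a node $E$, so its block row vanishes.
\item A node $Y$ is entered only by $a$-edges, from $E$ and from itself. So its block with an old node
vanishes, by induction on the age of that node.
\item The block between two different nodes $Y$ vanishes by (\ref{eq:stein}).
\item No edge leaves a node $U$, so its block row depends only on blocks already shown to vanish.
\end{itemize}
Thus the derivative of the off-diagonal equations with respect to the off-diagonal blocks is invertible
on $\mathcal{V}_{0}$. By compactness it is invertible on $\mathcal{V}_{\epsilon}$ for small $\epsilon$. By
the implicit function theorem, every solution near $\mathcal{V}_{\epsilon}$ is block diagonal.

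By (\ref{eq:stein}), equation (\ref{eq:Y}) determines $Y$ locally as a function of $E$. So such a solution
has the $Y$ given above, and $U=I$. Its old blocks then solve the old equation and are not the maximal
solution. Hence the solution belongs to $\mathcal{V}_{\epsilon}$.

\textit{The coefficients can be made nonsingular.} The entries $\epsilon$ of $A+B$ lie in distinct rows
and columns. Consider the coefficient of the highest possible power of $\epsilon$ in $\det(A+B)$. Up to
sign, it is the minor obtained by deleting the rows of the leaves and of the nodes $U$, and the columns
of the nodes $E$ and of the starts.

Every old node that is not a leaf has exactly one successor that is not a start. So the old part of this
minor is a permutation matrix. The rest is a direct sum, over the leaves, of the matrices
\[
\begin{bmatrix}I&0&I\\0&I&0\\I&0&\sqrt{2}I\end{bmatrix},
\]
with rows $E,Y$ and columns $Y,U$. These are nonsingular. Hence $\det(A+B)\neq0$ for all small
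$\epsilon\neq0$.

Fix such an $\epsilon$. For all but finitely many $\theta\in[0,2\pi)$, both
$A\cos\theta+B\sin\theta$ and $B\cos\theta-A\sin\theta$ are nonsingular. Replacing $A,B$ by this pair
does not change the map $Z\mapsto A^{*}ZA+B^{*}ZB$. Finally, a congruence by the inverse square root of
the right-hand side brings the equation to the form (\ref{eq:T}).
\end{proof}

\section{\label{sec7}Conclusion}

We have determined the possible solution sets of $X+\Phi(X^{-1})=Q$ up to isomorphism, and their possible
orders when they are finite. All of them are attained, with possibly singular coefficients, by the
equation with one standard and one conjugate term, and also by the equation with two standard terms.
The classical description by invariant subspaces survives for the solutions above a given solution. The
set of all non-maximal solutions, however, can be an arbitrary basic set.

Two questions are not settled here. For nonsingular coefficients we have realized compact algebraic sets
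only as unions of components, and only for (\ref{eq:T}); we have not characterized the entire solution
set in that case. We have also not classified the orders of infinite solution sets.

\section*{Appendix}

\subsection*{A: Known Results on Positive Maps and Lattices}

\begin{lemma}
\label{lm:perron}(See Chapter 1 of \cite{bp}.) Let $M\neq\{0\}$ be invariant under a positive map $L$.
Then $\rho_{M}(L)$ is an eigenvalue of $L$ with a positive semidefinite eigenvector in $\HH(M)$. If
$D\geq0$ has range $M$ and $\alpha D\leq L(D)\leq\beta D$ with $\alpha,\beta\geq0$, then
$\alpha\leq\rho_{M}(L)\leq\beta$.
\end{lemma}

The \emph{medians} of three elements $x,y,z$ of a lattice are
\[
u=(x\wedge y)\vee(y\wedge z)\vee(z\wedge x),\qquad v=(x\vee y)\wedge(y\vee z)\wedge(z\vee x).
\]
An \emph{up-set} of an ordered set is a subset that contains, with each element, all larger ones.

\begin{lemma}
\label{lm:lattice}(See Chapters II and III of \cite{birkhoff}.)
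\begin{enumerate}
\item A lattice is distributive if and only if $u=v$ for every triple. In a modular lattice, any two of
the elements $(x\wedge v)\vee u$, $(y\wedge v)\vee u$ and $(z\wedge v)\vee u$ have meet $u$ and join $v$.
\item Let $J$ be the set of elements of a finite distributive lattice that have exactly one upper cover.
Then $q\mapsto\{j\in J:j\geq q\}$ is an anti-isomorphism of the lattice onto the lattice of up-sets of
$J$.
\end{enumerate}
\end{lemma}

\subsection*{B: Proof of Lemma \ref{lm:inv}}

Stereographic projection identifies a Euclidean space with a unit sphere from which the pole is removed
by one strict inequality. We clear the denominators, which are positive, and merge the equation of the
sphere with $f=0$. In this way we may assume that
\[
V=\{\eta\in\RR^{p}:f(\eta)=0,\ g_{1}(\eta)>0,\ldots,g_{k}(\eta)>0\},
\]
where all real zeros of $f$ lie on the unit sphere.

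We build a list $y_{1},\ldots,y_{N}$ of rational functions of $\eta$ that are finite and positive on the
sphere. It begins with $y_{i}=\eta_{i}+2$ for $i\leq p$. Each later $y_{i}$ will be an affine function
$\lambda_{i}$ of the earlier $y_{j}$ and their reciprocals. Call a polynomial \emph{available} if it is
an affine function of the members of the current list and their reciprocals.

If $\pi$ is available, choose a constant $\kappa$ with $|\pi|\leq\kappa-1$ on the sphere, and append
\[
y=\pi+\kappa,\qquad y'=y+1,\qquad y''=\frac{1}{y}-\frac{1}{y'}.
\]
These functions are positive on the sphere, and $1/y''-y=(\pi+\kappa)^{2}$. So $\pi^{2}$ becomes
available. Products are obtained from $4\pi\pi'=(\pi+\pi')^{2}-(\pi-\pi')^{2}$. After finitely many steps
$f$ and all the $g_{j}$ are available.

Let $m=2N$, and let $z_{i}$ and $z_{N+i}$ stand for $y_{i}$ and $1/y_{i}$. Let $e_{1}(z)$ and
$\gamma_{j}(z)$ be the affine functions that express $f$ and $g_{j}$. Put $e_{i}=0$ for $2\leq i\leq p$,
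and $e_{i}(z)=z_{i}-\lambda_{i}(z)$ for $p<i\leq N$. As the system (\ref{eq:psi}) we take
\[
\frac{1}{z_{i}}=z_{N+i},\qquad\frac{1}{z_{N+i}}=z_{i}+e_{i}(z),\qquad i=1,\ldots,N.
\]
It says that $z_{N+i}=1/z_{i}$ and $e_{i}(z)=0$ for all $i$. So its positive solutions correspond to the
real zeros of $f$, through $\eta_{i}=z_{i}-2$, and this correspondence is rational without poles in both
directions. The conditions $\gamma_{j}(z)>0$ single out $V$.

On the sphere we have $1\leq y\leq2\kappa-1$ at each step. Hence $y,y',y''$ and their reciprocals are at
most $4\kappa^{2}$, which provides $c$. For polynomials of bounded degree with rational coefficients, each
monomial needs a bounded number of steps, and all constants have polynomial size.

\end{document}
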